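# A Short Proof of the Hellinger Modulus Bound on Rates of Convergence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $b(\varepsilon)$ be the Hellinger modulus of continuity of a real functional $T$ at a distribution $F_0$. Donoho and Liu showed that, when $b$ is regularly increasing, $b(n^{-1/2})$ is a local minimax lower bound on the rate at which $T$ can be estimated from $n$ i.i.d. observations. We prove this, for every nonzero symmetric monotone loss, by integrating a pointwise inequality against the geometric mean of two likelihoods. No testing lemma or total variation inequality is used. The same line gives their bound on root-mean-square error, without their Hölder assumption.

The quantitative form of their result, Theorem 2.1 of their paper, is false as printed, and we give counterexamples. We prove it with a weak inequality in the error event and with $\frac12(1-\sqrt{1-e^{-c^2}})$ in place of $\frac12e^{-c^2/2}$. This is the constant that LeCam's two-point method gives. No bound valid for all problems can exceed it by more than a factor of 4.

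**AMS subject classifications:** Primary 62G20; secondary 62G05, 62C20.

**Key Words and Phrases:** Modulus of continuity, Hellinger affinity, Local minimax bound, Two-point method, Constrained risk inequality.

# 1. Introduction

### 1.1. Background

We observe $X_1,\dots,X_n$, i.i.d. from an unknown member $F$ of a class $\mathbf F$, and wish to estimate a real number $T(F)$. Farrell (1972), Hasminskii (1979) and Stone (1980) bounded the attainable accuracy in particular problems by constructing suitable perturbations of a fixed $F_0\in\mathbf F$.

Donoho and Liu (1987), hereafter DL, replaced these constructions by one quantity. With $H^2(F,G)=\int(\sqrt f-\sqrt g)^2d\mu$, put

$$N_\varepsilon=\{F\in\mathbf F: H(F,F_0)\le\varepsilon\},\qquad b(\varepsilon)=\sup_{F\in N_\varepsilon}|T(F)-T(F_0)| .$$

Their main result is that, under a growth condition on $b$, the error of an estimator cannot be of smaller order than $b(n^{-1/2})$ uniformly near $F_0$. They state it as a probability bound (their Theorem 2.1) and deduce the bound for general losses (their Corollary 2.3).

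Their proof follows LeCam (1973), as does the usual modern one (Tsybakov, 2009, Chapter 2). The estimator is turned into a test, the errors of the test are bounded through total variation, and total variation is compared with Hellinger distance. To get a good constant for mean squared error, DL use a second argument, based on an inequality of Pitman (1979).

### 1.2. The Present Approach

The core of the proof fits here. Let $0<\varepsilon\le\sqrt2$ and $r<b(\varepsilon)/2$, and choose $F_1\in N_\varepsilon$ with $|T(F_1)-T(F_0)|\ge2r$. For any estimator $T_n$, the two events $A_i=\{|T_n-T(F_i)|\ge r\}$ cover the sample space. So if $p_i$ is the density of the sample under $F_i$, Fubini and Cauchy–Schwarz give

$$(1-\varepsilon^2/2)^n\le\int\sqrt{p_0p_1}\le\int_{A_0}\sqrt{p_0p_1}+\int_{A_1}\sqrt{p_0p_1}\le\sqrt{P_{F_0}(A_0)}+\sqrt{P_{F_1}(A_1)} .\tag{1.1}$$

One of the two probabilities is therefore at least $(1-\varepsilon^2/2)^{2n}/4$. With $\varepsilon=c/\sqrt n$, this is all that the rate bound needs.

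Nothing in (1.1) requires indicators. Any two nonnegative statistics whose sum is at least 1 will serve. Two-valued statistics give LeCam's exact constant (section 2), and the normalized estimation errors give the bound on mean squared error (section 3).

Integrating a pointwise inequality between losses is an idea of Brown and Low (1996) and Duchi and Ruan (2018), who work with the $\chi^2$ affinity. The indicator case (1.1) is a form of a classical inequality for the Hellinger affinity. Section 4 says what is borrowed and what is saved.

### 1.3. On the Constants

DL's Theorem 2.1 asserts that, for all $c,\delta>0$,

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{F\in N_\delta}P_F\{|T_n-T(F)|>b(cn^{-1/2})/2\}>\tfrac12e^{-c^2/2}.\tag{1.2}$$

We do not prove (1.2), because it fails for every $c>0$ (section 5). Two repairs are needed.

First, the event must be defined with "$\ge$". Second, the constant must be lowered. DL's Lemma 2.2 treats the affinity $\int\sqrt{p_0p_1}$ as a lower bound on the least sum of testing errors, $\int\min(p_0,p_1)$, whereas it is an upper bound. As (1.1) suggests, $\frac12e^{-c^2/2}$ is a valid bound for the *square root* of the repaired probability.

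We keep DL's threshold and add no hypothesis on $T$ or $\mathbf F$. Their conclusions about rates and about mean squared error hold as they stated them.

# 2. The Lower Bound

An estimator is any real measurable function of the sample. Throughout, $0<\varepsilon\le\sqrt2$ and

$$\rho=1-\varepsilon^2/2 .$$

We write $P_i$ and $E_i$ for probability and expectation when the sample comes from $F_i$. The supremum defining $b(\varepsilon)$ need not be attained.

**Theorem 2.1.** *For every $n\ge1$, every estimator $T_n$, and every finite $r\le b(\varepsilon)/2$,*

$$\sup_{F\in N_\varepsilon}P_F\{|T_n-T(F)|\ge r\}\ \ge\ \frac{1-\sqrt{1-\rho^{2n}}}{2}\ \ge\ \frac{\rho^{2n}}4 .\tag{2.1}$$

*Hence, if $b$ is finite near $0$, then for all $c,\delta>0$,*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{F\in N_\delta}P_F\{|T_n-T(F)|\ge b(cn^{-1/2})/2\}\ \ge\ \frac{1-\sqrt{1-e^{-c^2}}}{2}\ >\ \frac{e^{-c^2}}4 .\tag{2.2}$$

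The one tool is the general form of (1.1).

**Lemma 2.2.** *Let $H(F_0,F_1)\le\varepsilon$, and let $W_0,W_1$ be nonnegative statistics with $W_0+W_1\ge1$. Then*

$$\rho^n\le(E_0W_0^2)^{1/2}+(E_1W_1^2)^{1/2}.$$

**Proof.** Let $f_i$ be the density of $F_i$ with respect to $F_0+F_1$, and let $p_i=\prod_{j=1}^n f_i(x_j)$. Expanding the square in $H^2$ shows that $\int\sqrt{f_0f_1}\ge\rho\ge0$. By Fubini, the hypothesis, and Cauchy–Schwarz, in that order,

$$\rho^n\le\int\sqrt{p_0p_1}\le\int(W_0\sqrt{p_0})\sqrt{p_1}+\int(W_1\sqrt{p_1})\sqrt{p_0}\le(E_0W_0^2)^{1/2}+(E_1W_1^2)^{1/2}.\qquad\blacksquare$$

**Proof of Theorem 2.1.** Let $M$ be the supremum in (2.1). We may assume $M<1/2$. Fix $m\in(M,1/2)$. By continuity of $P_0$, there is an $\eta>0$ such that

$$A_0=\{|T_n-T(F_0)|\ge r-\eta\}$$

has $P_0(A_0)\le m$. Choose $F_1\in N_\varepsilon$ with $|T(F_1)-T(F_0)|\ge2r-\eta$, and put

$$A_1=\{|T_n-T(F_1)|\ge r\}.$$

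Then $P_1(A_1)\le m$, and by the triangle inequality $A_0$ and $A_1$ cover the sample space.

Let $W_i$ equal $1-m$ on $A_i$ and $m$ elsewhere. Then $W_0+W_1\ge1$, and

$$E_iW_i^2=m^2+(1-2m)P_i(A_i)\le m(1-m).$$

The lemma gives $\rho^{2n}\le4m(1-m)$, that is, $m\ge\frac12(1-\sqrt{1-\rho^{2n}})$. Letting $m\downarrow M$ proves the first inequality in (2.1). The second is $\sqrt{1-x}\le1-x/2$, which is strict for $0<x\le1$.

For (2.2), take $\varepsilon=c/\sqrt n$. Then $N_\varepsilon\subset N_\delta$ for large $n$, and $\rho^{2n}\to e^{-c^2}$. $\blacksquare$

The slack $\eta$ is there only to handle a supremum that is not attained. If $r<b(\varepsilon)/2$, or if the supremum is attained, one can take $\eta=0$ and $m=M$.

We now pass to rates, using DL's definitions.

- A *loss function* is a symmetric function $l\ge0$ that is nondecreasing on $[0,\infty)$.
- The modulus $b$ is *regularly increasing* if it is positive and finite near $0$ and, for each $c_0>1$, some $c_1>1$ satisfies $\liminf_{\varepsilon\to0}b(c_1\varepsilon)/b(\varepsilon)>c_0$.

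For instance, $b(\varepsilon)\sim A\varepsilon^q$ with $A,q>0$ is regularly increasing.

**Corollary 2.3.** *Let $b$ be regularly increasing, and let $l$ be a loss function that is not identically zero. There is a $C>0$ such that, for every $\delta>0$,*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{F\in N_\delta}E_F\,l\!\left(\frac{T_n-T(F)}{b(n^{-1/2})}\right)\ge C .$$

**Proof.** Choose $a\ge1$ with $l(a)>0$, and let $c$ be the $c_1$ that corresponds to $c_0=2a$. For large $n$, the number $r=a\,b(n^{-1/2})$ is less than $b(c/\sqrt n)/2$, and $N_{c/\sqrt n}\subset N_\delta$. The loss is at least $l(a)$ whenever $|T_n-T(F)|\ge r$. So (1.1), or (2.1), gives the result with $C=l(a)e^{-c^2}/4$. $\blacksquare$

This is DL's Corollary 2.3. Since $C$ does not depend on $\delta$, applying it to the loss $l(2t)$ also gives their inequality (1.6), in which the neighborhood shrinks to $F_0$.

# 3. Mean Squared Error

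For squared error, the lemma applies to the errors themselves.

**Theorem 3.1.** *For every $n\ge1$, every $0<\varepsilon<\sqrt2$, and every estimator $T_n$,*

$$\sup_{F\in N_\varepsilon}\sqrt{E_F(T_n-T(F))^2}\ \ge\ \tfrac12\,\rho^n\,b(\varepsilon).$$

**Proof.** We may assume $b(\varepsilon)>0$. Take $F_1\in N_\varepsilon$ with $\Delta=|T(F_1)-T(F_0)|>0$, and put $W_i=|T_n-T(F_i)|/\Delta$. The triangle inequality says that $W_0+W_1\ge1$. By Lemma 2.2, one of the two root-mean-square errors is at least $\rho^n\Delta/2$. Now take the supremum over $F_1$. $\blacksquare$

At $\varepsilon=n^{-1/2}$, the factor $\frac12\rho^n=\frac12(1-\frac1{2n})^n$ equals $1/4$ for $n=1$ and $9/32$ for $n=2$, and it increases to $\frac12e^{-1/2}$.

DL's Theorem 9.1 claims a factor exceeding $1/4$ over a fixed neighborhood, for large $n$ and for $b(\varepsilon)\sim A\varepsilon^q$ with $0<q\le1$. We obtain the factor $9/32$ over $N_\delta$ as soon as $n\ge\max(2,\delta^{-2})$, with no condition on $b$. When $b$ is positive and finite near $0$, their inequality (1.1) also follows, with constant $1/(4e)$.

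# 4. Comparison with Other Proofs

What we offer is a shorter derivation. We do not claim the corrected lower bounds as new. All the proofs of them discussed here share with ours the choice of two points and the product formula for the affinity.

### 4.1. LeCam's Procedure

The standard proof converts $T_n$ into a test with error probabilities $\alpha$ and $\beta$. It then establishes two facts:

$$\alpha+\beta\ge\int\min(p_0,p_1)=1-\mathrm{TV}(P_0,P_1),\qquad \mathrm{TV}(P_0,P_1)^2\le1-\Big(\int\sqrt{p_0p_1}\Big)^2 .$$

The first is the Neyman–Pearson bound, and the second is LeCam's inequality. Together they give the constant in (2.1). See Tsybakov (2009, Theorem 2.2), and Polyanskiy and Wu (2021, proof of Corollary 2) for an application to the modulus. Our proof uses neither fact, and never compares $p_0$ with $p_1$ pointwise.

### 4.2. Monotonicity of the Affinity

The shortest earlier route we know applies Cauchy–Schwarz on the rejection region of the test and on its complement, to get

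$$\int\sqrt{p_0p_1}\le\sqrt{\alpha(1-\beta)}+\sqrt{\beta(1-\alpha)} .$$

This inequality is classical; Deng and Vidyashankar (2025) give a recent use. Dropping the factors $1-\beta$ and $1-\alpha$ yields (1.1), so we take no credit for the indicator case.

The saving over this route is modest for the probability bound alone. There is no test to build and no inequality in two unknowns to solve, since the weights $m$ and $1-m$ produce the exact constant directly. The larger gain is that the same lemma accepts unbounded statistics, so Theorem 3.1 needs no second method.

### 4.3. Risk Inequalities

The closest argument to Lemma 2.2 is that of Duchi and Ruan (2018), who extend the constrained risk inequality of Brown and Low (1996). They bound the sum of the square roots of two losses from below, integrate against $p_1$, and apply Cauchy–Schwarz.

That choice of measure brings in $\int p_1^2/p_0$, which can be infinite at arbitrarily small Hellinger distance. Their inequality therefore does not apply directly to an arbitrary $F_1\in N_\varepsilon$. Integrating against $\sqrt{p_0p_1}$ removes this obstacle, because each term is left with the factor $\int p_i=1$.

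Hellinger bounds on moments go back at least to Hasminskii and Ibragimov (1975). Nishiyama (2020) gives the sharp inequality in terms of means and variances, and Takatsu and Kuchibhotla (2024) give a two-point risk bound close to Theorem 3.1. DL's own proof for squared error splits the risk into bias and variance, applies Pitman's inequality, and minimizes over the bias. The proof in section 3 replaces these three steps by the triangle inequality and Lemma 2.2.

# 5. Attainability of the Bound

Two examples show that the changes made to (1.2) were necessary. They are verified in section 6.

**Theorem 5.1. (Shifted exponential)** *Let $F_\theta$ have density $e^{-(x-\theta)}$ on $x>\theta$, for $\theta\in\mathbf R$, and let $T(F_\theta)=\theta$. For every $n$ and every $0<\varepsilon<\sqrt2$, there is an estimator with*

$$P_{F_\theta}\{|T_n-\theta|\ge b(\varepsilon)/2\}=\rho^{2n}\qquad\text{for all }\theta .$$

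So (2.1) is within a factor of 4 of the best general bound, at every sample size. Likewise, the right side of (2.2) cannot be raised above $e^{-c^2}$. In particular, (1.2) fails for $c^2\ge2\log2$, even though here $b(\varepsilon)\sim\varepsilon^2$ is as regular as one could ask.

The second example covers every $c$. Let $\Phi$ be the standard normal distribution function.

**Theorem 5.2. (Sparse normal family)** *For each $c>0$ there is a class of normal distributions of variance 1, with $T$ the mean and $0<b(\varepsilon)<\infty$ for all $\varepsilon>0$, such that for every $\delta>0$:*

*(i) the left side of (1.2) is $0$;*

*(ii) the left side of (2.2) is at most $\Phi(-c)$.*

Part (i) shows that the strict inequality in the event cannot be kept with any positive constant. Part (ii) shows that the printed constant still fails when the event is repaired, since

$$\Phi(-c)=\int_0^\infty\frac{e^{-(c+u)^2/2}}{\sqrt{2\pi}}\,du<\tfrac12e^{-c^2/2}.$$

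Section 10 of DL arrives at a different constant, $\frac12e^{-c^2}$. This fails too, at least at $c=1$, where $\Phi(-1)<0.16$ and $\frac12e^{-1}>0.18$.

The best universal constant in (2.2) thus lies between $\frac12(1-\sqrt{1-e^{-c^2}})$ and $\min\{e^{-c^2},\Phi(-c)\}$. We have not determined it. Whether the *rate* $b(n^{-1/2})$ is attained in a given problem is a separate question, taken up by Donoho and Liu (1991).

# 6. Proofs

**Proof of Theorem 5.1.** Direct integration gives $\int\sqrt{f_0f_\theta}=e^{-|\theta|/2}$, so $b=b(\varepsilon)=-2\log\rho$. Take $T_n=\min_jX_j-b/2$. The variable $Y=\min_jX_j-\theta$ is exponential with rate $n$. Apart from a null set, $|T_n-\theta|\ge b/2$ exactly when $Y\ge b$. This has probability $e^{-nb}=\rho^{2n}$. $\blacksquare$

**Proof of Theorem 5.2.** Let $F_0=N(0,1)$, and recall that $H^2(N(\theta,1),F_0)=2-2e^{-\theta^2/8}$. Put $n_k=(k!)^2$. For large $k$, define $\theta_k>0$ by

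$$H(N(\theta_k,1),F_0)=c/\sqrt{n_k}.$$

Then $\sqrt{n_k}\,\theta_k\to2c$ and $\theta_{k+1}/\theta_k\to0$. Fix $k_0$ so that $\theta_{k+1}<\theta_k/2$ for all $k\ge k_0$. Let $\mathbf F$ consist of the $N(\theta,1)$ with $\theta\in\{0\}\cup\{\theta_k:k\ge k_0\}$. The modulus is positive and finite, and $b(c/\sqrt{n_k})=\theta_k$. It suffices to exhibit estimators along the subsequence $n=n_k$, $k>k_0$.

Let $T_n$ be a point of $\{0,\theta_k,\theta_{k-1},\dots,\theta_{k_0}\}$ nearest to the sample mean $\bar X$. Under $N(\theta,1)$, the event

$$G=\{|\bar X-\theta|<\theta_{k-1}/4\}$$

fails with probability $2\Phi(-\sqrt{n_k}\,\theta_{k-1}/4)$. This does not depend on $\theta$, and it tends to $0$. On $G$ there are two cases.

- If $\theta\ge\theta_{k-1}$, every other candidate point is more than $\theta_{k-1}/2$ away from $\theta$. Hence $T_n=\theta$.
- If $\theta\le\theta_k$, then $\bar X<\theta_k+\theta_{k-1}/4<(\theta_k+\theta_{k-1})/2$. Hence $T_n\in\{0,\theta_k\}$.

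For (i), modify $T_n$ by reporting $\theta_k/2$ whenever $T_n\in\{0,\theta_k\}$. On $G$, the modified estimator has error at most $\theta_k/2$, whatever the value of $\theta$. This proves (i).

For (ii), use $T_n$ itself. On $G$, an error of at least $\theta_k/2$ can occur in only two ways: either $\theta=\theta_k$ and $\bar X\le\theta_k/2$, or $\theta\le\theta_{k+1}$ and $\bar X\ge\theta_k/2$. In each case the probability is at most

$$\Phi\big(-\sqrt{n_k}\,(\theta_k/2-\theta_{k+1})\big),$$

which tends to $\Phi(-c)$. $\blacksquare$
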